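# Local Parametric Estimation at Any Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated parameter $\Theta=\int_0^1\theta_t^*dt$ when observations are drawn independently from a parametric model whose multidimensional parameter follows a nondegenerate Itô process with unknown drift and volatility. We find the minimax rate for every model that satisfies a two-sided bound on its Hellinger distance. If local estimation has accuracy $\delta_n$, the optimal accuracy for $\Theta$ is $\delta_n^2$. A parametric rate $n^\beta$ thus becomes $n^{2\beta/(2\beta+1)}$. Neither differentiability of the model nor a bias condition is needed. In every regular model, with only one continuous derivative in quadratic mean, we also obtain a central limit theorem whose variance is the integrated Cramér–Rao bound. The diffusion of the parameter is essential: we exhibit a regular model in which the rate $n^{1/2}$ is unattainable over Lipschitz paths.

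**Keywords:** bias correction; Hellinger distance; integrated parameter; irregular models; minimax rate

## 1 Introduction

A parametric description of data is often credible over a short period and not over a long one. The usual response is to let the parameter move, either along a deterministic curve (Dahlhaus (1997)) or as a random walk (Stock and Watson (1998)). With high-frequency data a natural target is then the integrated parameter
$$\Theta=\int_0^1\theta_t^*\,dt,\tag{1}$$
of which integrated volatility is the best known instance.

Potiron and Mykland (2020) proposed a general route to (1). Their local parametric estimator (LPE) fits the parametric model on short blocks and averages the fits. Their aim is to deduce its limit theory from that of the parametric problem, and they expect efficiency to carry over as well. Their theorem has two restrictions. It is confined to the rate $n^{1/2}$. For an Itô parameter it also requires a uniform local bias $o(n^{-1/2})$ on blocks of $o(n^{1/2})$ observations. This is a second-order property, which first-order parametric theory does not supply and which has to be checked model by model.

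In this paper we ask what the parametric model alone implies about the estimation of $\Theta$. For conditionally independent observations and a diffusing parameter, the answer has three parts.

- *Rate.* The Hellinger distance determines the minimax rate, whether or not the model is regular. The optimal accuracy is the square of the accuracy of local estimation (Theorem 2).
- *Efficiency.* The classical definition of a regular model is sufficient for an efficient central limit theorem (Theorem 3).
- *Role of the diffusion.* These conclusions fail for smoother paths. There is a regular model in which $n^{1/2}$ is attained for Itô parameters, but nothing faster than $n^{9/20}$ is possible over Lipschitz paths (Proposition 4).

The main tool is a bias correction valid in all these models (Theorem 1). The bias of a local estimator can be as large as its standard deviation, and can oscillate on every scale as a function of the parameter. We remove only its slowly varying part. The diffusing parameter averages out the remainder.

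Earlier results at the rate $n^{1/2}$ rely on second-order expansions. These include Jacod and Rosenbaum (2013) and Li, Liu and Xiu (2019) for volatility functionals, and Mies (2023) for twice differentiable functions of local moments. For irregular models the closest results we know concern a boundary at which the density jumps (Korostelev and Tsybakov (1993), Reiß and Selk (2017)), and they use the structure of that model. Jirak, Meister and Reiß (2014) and Gruber and Jirak (2022) treat more general one-sided errors, but estimate the spot parameter.

Several ingredients are borrowed. The local estimator is built from tests, following Le Cam (1973) and Birgé (1983). The Neumann series for the bias is a smoothed form of the iterated bootstrap (Hall and Martin (1988), Koltchinskii and Zhilova (2021)). The averaging step uses the martingale decomposition of Gordin (1969). That irregular paths smooth out rough integrands is known from Catellier and Gubinelli (2016), and Altmeyer (2021) uses it for integrals of a directly observed process. Here the process is latent, its volatility is unknown, and the observation model is arbitrary.

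Our setting does not contain that of Potiron and Mykland (2020). They allow past dependence, leverage and endogenous times, which we do not.

Section 2 introduces the model. Section 3 states the limit theory, Section 4 gives examples, and Section 5 concludes. The Appendix explains the correction in a simple model and contains the proofs.

## 2 The Locally Parametric Model

### 2.1 Data-generating mechanism

Let $K\subset\mathbb R^p$ be compact and convex. Let $K_0$ be a compact subset of the interior of $K$, itself with nonempty interior. The parameter $\theta^*$ is adapted to a filtration $(\mathcal F_t)_{0\le t\le1}$, and we observe
$$X_i=F_n(U_i,\theta^*_{i/n}),\qquad i=1,\dots,n.$$
Here $F_n$ is a known measurable map into an arbitrary measurable space, and the $U_i$ are IID and independent of $\mathcal F_1$. We write $P_\theta$ for the law of $F_n(U_1,\theta)$, which may depend on $n$. Results are stated on the event
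$$\Omega_0=\{\theta_t^*\in K_0\text{ for all }t\}.$$

Fix $\Lambda\ge1$. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, and $V\subset\mathbb S$ the set of those with eigenvalues in $[1/\Lambda,\Lambda]$.

**Condition (P).** For an $(\mathcal F_t)$-Brownian motion $W$ and progressively measurable $b$ and $v$,
$$d\theta_t^*=b_tdt+v_t^{1/2}dW_t,\qquad |b_t|\le\Lambda,\qquad v_t\in V,\qquad \mathbb E|v_t-v_u|^2\le\Lambda|t-u|.$$

The coefficients are unknown and may depend on $W$. After localization, this covers Condition (P1) of Potiron and Mykland (2020) with an invertible diffusion coefficient.

### 2.2 Asymptotics

We let $n\to\infty$ on a fixed horizon. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Condition (H).** There are $\delta_n\to0$, $\alpha\in(0,2]$ and $c,C>0$ such that, for $\theta,\theta'\in K$ and $u=|\theta-\theta'|/\delta_n$,
$$n\delta_n^2H^2(P_\theta,P_{\theta'})\le Cu^\alpha\ \text{ if }u\le1,\qquad n\delta_n^2H^2(P_\theta,P_{\theta'})\ge cu^\alpha\ \text{ if }u\ge1 .$$

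During a time $\delta_n^2$ the parameter moves by about $\delta_n$. Condition (H) says that the $n\delta_n^2$ observations made in that time can just resolve such a move. It forces $n\delta_n^2\to\infty$.

The basic case is
$$H^2(P_\theta,P_{\theta'})\asymp|\theta-\theta'|^\alpha.\tag{2}$$
Then the parametric rate is $n^{1/\alpha}$ (Ibragimov and Has'minskii (1981)), and (H) holds with $\delta_n=n^{-1/(2+\alpha)}$.

### 2.3 Estimation

Let $h$ be the power of two in $[n\delta_n^2,2n\delta_n^2)$, and put $\delta=(h/n)^{1/2}\asymp\delta_n$. We rescale the parameter as $x_t=\theta^*_{\delta^2t}/\delta$, so that $X_i$ is observed at time $i/h$.

Let $\mathcal Z$ be a maximal 1-separated subset of $K/\delta$. For $z,z'\in\mathcal Z$ put
$$\tau_{z,z'}=\frac{dP_{\delta z'}-dP_{\delta z}}{dP_{\delta z'}+dP_{\delta z}},\qquad 0/0=0.$$
Given $h$ observations, the *local estimator* is the point of $\mathcal Z$ that minimizes
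$$\operatorname{rad}(z)=\max\Big\{|z'-z|:z'\in\mathcal Z,\ \sum_i\tau_{z,z'}(X_i)\ge0\Big\},$$
with ties broken in a fixed order. We use only that it is symmetric in the observations and satisfies Lemma 1 below.

Fix an integer $k\ge2$, to be chosen later. Let $t_j=jk$, and let $N$ be the largest integer with $t_N+1\le\delta^{-2}$. For $0\le j\le N$, let $A_j$ be the local estimator computed from the times in $(t_j,t_j+1]$. For $j<N$ put
$$\mathcal N_j=\{i:t_j+1<i/h\le t_{j+1}+1\},\qquad Q_j=k^{-1}(A_{j+1}-A_j)^{\otimes2},$$
where $z^{\otimes2}=zz^T$.

Set $\hat\theta_i=\delta A_j$ for $i\in\mathcal N_j$. The remaining indices, at most $(k+1)h$ of them, use $\delta A_0$ at the start of the sample and $\delta A_N$ at the end. The uncorrected LPE is
$$\widehat\Theta_n=\frac1n\sum_{i=1}^n\hat\theta_i .$$

## 3 The limit theory

### 3.1 Bias correction

Let $r$ be a real function on $K\times K$ such that
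$$r(a,a)=0,\qquad |r(\theta,a)-r(\theta',a)|\le|\theta-\theta'|\Big(1+\frac{|\theta-a|+|\theta'-a|}{\delta}\Big).\tag{3}$$
Extend it by $r(\theta,a)=r(\pi\theta,a)$, where $\pi$ is the projection onto $K$. The main example is a coordinate of $\theta-a$. We want to estimate the accumulated residual
$$R_n[r]=\frac1n\sum_{j<N}\sum_{i\in\mathcal N_j}r(\theta^*_{i/n},\hat\theta_i)=k\delta^3\sum_{j<N}D_j,\qquad D_j=\frac1{kh\delta}\sum_{i\in\mathcal N_j}r(\delta x_{i/h},\delta A_j).$$
Each $D_j$ is of order one, so $R_n[r]$ may be of order $\delta$. We estimate it with error $\delta^2$, in three steps.

*Step 1: the frozen model.* Let $\mathbb E_{x,v}$ denote expectation when the rescaled path is $x+B_t$, where $B$ is a Brownian motion with covariance $vt$. Outside $K$ we use the laws $P_{\pi\theta}$. For a variable $Z$ of the first block and $s\in V$, define
$$J_sZ(x)=\big(\mathbb E_{x,s}Z,\ \partial_v\mathbb E_{x,v}Z|_{v=s}\big)\in\mathbb R\times\mathbb S .$$
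These quantities depend only on the known model.

*Step 2: a linear equation.* Let $\mathbb B$ be the space of bounded Borel maps $f=(f^0,f^1):\mathbb R^p\to\mathbb R\times\mathbb S$, with the supremum norm. Let $G$ be convolution with $\mathcal N(0,L^2I)$, for a constant $L$ chosen later, and put $\Pi=2G-G^2$. Write $\mathcal X=K_0/\delta$. For $\beta\in\mathbb B$ define
$$Y_{s,j}[\beta]=\beta^0(A_j)+\langle\beta^1(A_j),Q_j-s\rangle,\qquad \mathcal L_s\beta=1_{\mathcal X}\,\big(J_sY_{s,0}[\beta]-\beta\big).$$
Lemma 6 shows that $\|\mathcal L_s\Pi\|\le1/2$ for suitable $k$ and $L$. For any target $d\in\mathbb B$, the equation $f=d-\mathcal L_s\Pi f$ therefore has the solution
$$f=\sum_{l\ge0}(-\mathcal L_s\Pi)^ld,\qquad\|f\|\le2\|d\|.$$
We put $Y^d_{s,j}=Y_{s,j}[\Pi f]$. By construction,
$$d-J_sY^d_{s,0}=(I-\Pi)f\quad\text{on }\mathcal X.\tag{4}$$

*Step 3: the volatility of the parameter.* Let $m=\lceil\delta^{-1/2}\rceil$ and $M=m^2$. Group the blocks into windows $\mathcal W_w=\{j<N:wM\le j<(w+1)M\}$. Let $[\,\cdot\,]$ denote a nearest point in a finite $\delta$-net $V_n$ of $V$. With $\Sigma$ running through an orthonormal basis of $\mathbb S$, define
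$$\tilde s_w=\Big[\frac1{kM}\sum_{l=0}^{m-1}(A_{wM+(l+1)m}-A_{wM+lm})^{\otimes2}\Big],$$
$$s_w=\Big[\tilde s_{w-4}+\frac1M\sum_{j\in\mathcal W_{w-2}}\sum_\Sigma Y^{(0,\Sigma)}_{\tilde s_{w-4},j}\,\Sigma\Big].$$
For $w<4$, take for $s_w$ any fixed point of $V_n$. The lags ensure that $\tilde s_{w-4}$ is known when $\mathcal W_{w-2}$ begins, and $s_w$ when $\mathcal W_w$ begins.

The estimator of $R_n[r]$ is
$$\widehat R_n[r]=k\delta^3\sum_w\sum_{j\in\mathcal W_w}Y^{d_w}_{s_w,j},\qquad d_w=1_{\mathcal X}J_{s_w}D_0 .$$
It is linear in $r$. For vector-valued $r$ we apply it to each coordinate.

**Theorem 1.** (Bias correction) *Assume Conditions (P) and (H). There are $k$, $L$ and $C$, depending only on $K$, $K_0$, $\Lambda$ and the constants in (H), such that for all large $n$ and every $r$ satisfying (3),*
$$\mathbb E\big[\,|\widehat R_n[r]-R_n[r]|\,1_{\Omega_0}\big]\le C\delta_n^2 .$$

### 3.2 General case

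Let $\widehat\Theta_n^{(BC)}=\widehat\Theta_n+\widehat R_n[r]$ with $r(\theta,a)=\theta-a$.

**Theorem 2.** (Optimal rate) *Assume Condition (H).*

*(i) For all large $n$, uniformly over the processes satisfying Condition (P),*
$$\mathbb E\big[\,|\widehat\Theta_n^{(BC)}-\Theta|\,1_{\Omega_0}\big]\le C\delta_n^2 .$$

*(ii) Let $\theta^*$ be a standard Brownian motion started in the interior of $K_0$, so that $\mathbb P(\Omega_0)>0$. For every sequence of estimators $\widetilde\Theta_n$ and every $\varepsilon>0$,*
$$\limsup_n\mathbb P\big(\Omega_0\cap\{|\widetilde\Theta_n-\Theta|\le\varepsilon\delta_n^2\}\big)\le C\varepsilon .$$

*The minimax risk is therefore of exact order $\delta_n^2$. Under (2), this is $n^{-2/(2+\alpha)}$.*

*Remark 1.* (Unknown dynamics) The lower bound holds even when the law of $\theta^*$ is known. Not knowing $b$ and $v$ thus costs at most a constant factor. The estimator uses only the model, $K$, $K_0$, $\delta_n$ and $\Lambda$.

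### 3.3 Regular case

The following is the usual definition of an identifiable regular model.

**Condition (D).** The model does not depend on $n$ and is dominated by a measure $\mu$. On a neighborhood of $K$, the map $\theta\mapsto S_\theta=(dP_\theta/d\mu)^{1/2}$ is injective and continuously differentiable in $L^2(\mu)$. The Fisher information $\mathcal I(\theta)=4\int\dot S_\theta^{\otimes2}d\mu$ is positive definite.

This implies (2) with $\alpha=2$, so $\delta_n=n^{-1/4}$. Let $\ell_a=2\mathcal I(a)^{-1}\dot S_a/S_a$, set to zero where $S_a=0$. Let $\psi_a$ be $\ell_a1\{|\ell_a|\le\delta^{-1/2}\}$ minus its mean under $P_a$. Define
$$r_n(\theta,a)=\theta-a-\int\psi_a\,dP_\theta,\qquad \widehat\Theta_n^{(E)}=\widehat\Theta_n+\frac1n\sum_{j<N}\sum_{i\in\mathcal N_j}\psi_{\hat\theta_i}(X_i)+\widehat R_n[r_n].$$
The middle term is a one-step correction around a past estimate, as in Mies (2023). Its remainder need not be negligible under (D), and the last term removes it.

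**Theorem 3.** (Central limit theorem) *Assume Conditions (P) and (D). On $\Omega_0$, $\mathcal F_1$-stably in law,*
$$n^{1/2}\big(\widehat\Theta_n^{(E)}-\Theta\big)\to\Big(\int_0^1\mathcal I(\theta_t^*)^{-1}dt\Big)^{1/2}\mathcal N(0,I).$$
*Moreover, $n^{-1}\sum_i\mathcal I(\hat\theta_i)^{-1}$ converges in probability on $\Omega_0$ to the asymptotic variance.*

## 4 Examples

### 4.1 Boundaries and cusps

Let $X_i=\theta^*_{i/n}+\epsilon_i$. Hellinger distances for singular densities are computed in Ibragimov and Has'minskii (1981, Chapters V and VI). Theorem 2 gives the following optimal errors.

| Noise density | Order of $H^2$ at distance $t\to0$ | Optimal error |
|---|---|---|
| Gamma with shape $\alpha\in(0,2)$ | $t^\alpha$ | $n^{-2/(2+\alpha)}$ |
| Proportional to $\exp(-\lvert x\rvert^\gamma)$, $0<\gamma<1/2$ | $t^{1+2\gamma}$ | $n^{-2/(3+2\gamma)}$ |
| Triangular | $t^2\log(1/t)$ | $(n\log n)^{-1/2}$ |

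In the last row, (H) holds with $\delta_n=(n\log n)^{-1/4}$ and exponent 1. Exponential noise gives $n^{-2/3}$, which agrees with the rate of Reiß and Selk (2017) for Hölder exponent $1/2$.

### 4.2 Regression with a time-varying threshold

We observe $(Y,Z_0,Z)$, where $Y=1\{Z_0\le\langle\theta,Z\rangle\}+\epsilon$ and $\epsilon$ is an independent standard normal variable. Suppose that $Z\in\mathbb R^p$ is bounded with a nonsingular second moment. Suppose also that the conditional density of $Z_0$ is bounded above and below on the range of $\langle\theta,Z\rangle$.

Then $H^2$ is proportional to the probability that the two indicators differ, so (2) holds with $\alpha=1$. The optimal error is $n^{-2/3}$ in every dimension. No continuity of the design density is required.

### 4.3 Regression with a time-varying kink

We observe $(Y,Z)$, where $Y=(Z-\theta)_++\epsilon$ and $\epsilon$ is an independent standard normal variable. Let $Z$ have any atomless law with $\mathbb P(Z>\max K)>0$. Condition (D) holds with $\mathcal I(\theta)=\mathbb P(Z>\theta)$, which need not be Hölder continuous of any order. Theorem 3 applies, with variance $\int_0^1\mathcal I(\theta_t^*)^{-1}dt$.

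### 4.4 Discussion

#### 4.4.1 Efficiency

Given the path, the perturbations $\theta^*+n^{-1/2}u$ with Lipschitz $u$ are locally asymptotically normal, with information $\int u^T\mathcal I(\theta^*)u\,dt$. They shift $\Theta$ by $n^{-1/2}\int u\,dt$. The corresponding Cramér–Rao bound is the variance in Theorem 3.

#### 4.4.2 Smooth paths

The lower bound on $v$ in Condition (P) cannot be dropped.

**Proposition 4.** (Lipschitz paths) *There is a model satisfying Condition (D), and a constant $c>0$, such that for all large $n$,*
$$\inf_{\widetilde\Theta_n}\ \sup_{\theta^*}\ \mathbb P\big(|\widetilde\Theta_n-\Theta|\ge cn^{-9/20}\big)\ge c .$$
*The supremum is over deterministic 1-Lipschitz paths in $K_0$.*

#### 4.4.3 Functions of the parameter

Take $r(\theta,a)=g(\theta)-g(a)$ in Theorem 1. It follows that $n^{-1}\sum_ig(\theta^*_{i/n})$ can be estimated with error $O(\delta_n^2)$ for every Lipschitz $g$. In a regular model this is $O(n^{-1/2})$, even for $g(\theta)=|\theta|$. By contrast, the $L^1$ norm of a smooth signal in white noise cannot be estimated at that rate (Lepski, Nemirovski and Spokoiny (1999)).

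## 5 Conclusion

For a diffusing parameter and conditionally independent observations, first-order properties of the parametric model settle the integrated problem. The Hellinger distance gives the optimal rate. In regular models, the Fisher information gives an attainable efficient variance.

We have not obtained limit distributions or sharp constants in irregular models, and we have not studied the numerical cost of the correction. Extending the theory to leverage and to past dependence remains open.

# APPENDIX

## 6 Bias correction in a simple model

This section is illustrative and is not used in the proofs. Let $x^j$ be a Gaussian random walk with known transition operator $\mathcal P$. Suppose that the law of $A_j$ depends only on $x^j$, and that $\mathbb E_x|A-x|^2\le C$. The bias $d(x)=x-\mathbb E_xA$ is bounded but otherwise arbitrary.

Put $\mathcal L\beta(x)=\mathbb E_x\beta(A)-\beta(x)$. Since $\Pi f$ has gradient of order $\|f\|/L$, the operator $\mathcal L\Pi$ is a contraction for large $L$. We can thus solve $f=d-\mathcal L\Pi f$. The corrected estimator $A+\Pi f(A)$ has bias $-(I-\Pi)f$.

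This bias need not be small. However, it equals $\mathcal P\Xi-\Xi$ for a bounded function $\Xi$. Its sum over $N$ steps of the walk is therefore a martingale plus a bounded term, and is $O_p(\sqrt N)$. If $x^j$ stayed constant, the sum could be of order $N$.

In the actual model, the path moves within blocks and its volatility is unknown. Lemmas 2 to 5 show that block expectations depend smoothly on that volatility, even though they need not be smooth in the path.

## 7 Proofs

### 7.1 Preliminaries

On $\Omega_0$ the observations involve only parameters in $K$, so we may assume $F_n(\cdot,\theta)=F_n(\cdot,\pi\theta)$. We work in rescaled units and write $P_x$ for $P_{\delta x}$. The constants $c,C,q$ may change from line to line. They may depend on $k$ and $L$, except where stated. They never depend on $n$.

In rescaled time, Condition (P) reads
$$dx_t=\delta b_tdt+v_t^{1/2}dW_t,\qquad\|v_t-v_u\|_2\le C\delta|t-u|^{1/2}.$$
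Condition (H), together with the triangle inequality along a segment, gives
$$hH^2(P_x,P_y)\le C(|x-y|^\alpha+|x-y|^2)\qquad\text{for all }x,y,\tag{5}$$
$$hH^2(P_x,P_y)\ge c|x-y|^\alpha\qquad\text{for }x,y\in K/\delta,\ |x-y|\ge1.\tag{6}$$
For probability measures $\mu,\mu'$ and bounded $g$, the triangle and Cauchy–Schwarz inequalities give
$$\begin{aligned}\|g\|_{L^2(\mu')}&\le\|g\|_{L^2(\mu)}+\|g\|_\infty H(\mu,\mu'),\\ \Big|\int g\,d(\mu'-\mu)\Big|&\le H(\mu,\mu')\big(\|g\|_{L^2(\mu)}+\|g\|_{L^2(\mu')}\big).\end{aligned}\tag{7}$$

Let $\mathcal G_t=\mathcal F_{\delta^2t}\vee\sigma(U_i:i\le ht)$. The process $W$ remains a Brownian motion in this filtration. We write
$$\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal G_{t_j}],\qquad x^j=x_{t_j},\qquad v^j=v_{t_j},\qquad 1_j=1\{x^0,\dots,x^j\in\mathcal X\}.$$
By the Burkholder–Davis–Gundy inequality, the oscillation of $x$ over $[t_j,t_j+k+1]$ has bounded conditional moments of all orders. Finally, $\varphi_v$ denotes the $\mathcal N(0,v)$ density, and $\mathcal P_v$ is convolution with $\varphi_{kv}$.

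### 7.2 The local estimator

**Lemma 1.** *Let $A$ be the local estimator computed from independent $X_i\sim P_{y_i}$, $i\le h$. If $y\in K/\delta$ and $\max_i|y_i-y|\le\varrho$, then $\|A-y\|_q\le C_q(1+\varrho)^{2/\alpha}$ for every $q$.*

*Proof.* Choose $z\in\mathcal Z$ with $|z-y|\le1$. Since $\tau_{z,z'}=-\tau_{z',z}$,
$$|A-z|\le\max\{\operatorname{rad}(z),\operatorname{rad}(A)\}=\operatorname{rad}(z).$$
Fix $z'$, and write $\tau=\tau_{z,z'}$ and $\Delta=\int\tau^2d(P_z+P_{z'})$. Direct computation gives
$$\Delta\ge H^2(P_z,P_{z'}),\qquad\int\tau\,dP_z=-\Delta/2,\qquad\int\tau^2dP_z\le\Delta.$$

Suppose that $|z'-z|\ge C_0(1+\varrho)^{2/\alpha}$ with $C_0$ large. By (5) and (6), $H^2(P_{y_i},P_z)\le\Delta/100$. Then (7) yields $\mathbb E\tau(X_i)\le-\Delta/4$ and $\mathbb E\tau(X_i)^2\le2\Delta$. As $|\tau|\le1$, Bernstein's inequality gives
$$\mathbb P\Big(\sum_i\tau(X_i)\ge0\Big)\le e^{-ch\Delta}\le e^{-c|z'-z|^\alpha}.$$
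A ball of radius $t\ge1$ contains $O(t^p)$ points of $\mathcal Z$. Summing over $z'$ proves the claim. ∎

In particular, $1_j(A_j-x^j)$, $1_jQ_j$ and $1_jD_j$ have bounded moments of all orders. Also, for every $i$,
$$\mathbb E\big[|\hat\theta_i-\theta^*_{i/n}|^21_{\Omega_0}\big]\le C\delta^2.\tag{8}$$

The next lemma shows that one observation has little influence on a symmetric statistic.

**Lemma 2.** *Let $\mu_1,\dots,\mu_l,\mu_1'$ have pairwise squared Hellinger distances at most $\Gamma/l$, with $\Gamma\ge1$. Let $Z$ be a symmetric function of $l$ variables with $|Z|\le1$. Replacing $\mu_1$ by $\mu_1'$ changes $\int Z\,d(\mu_1\otimes\dots\otimes\mu_l)$ by at most $10(\Gamma/l)^{1/2}H(\mu_1,\mu_1')$.*

*Proof.* Let $g_i$ be the function obtained by integrating out all variables but the $i$th. The centered $g_i$ are orthogonal projections of $Z$, so $\sum_i\operatorname{Var}_{\mu_i}g_i\le1$. Choose $i$ with $\operatorname{Var}_{\mu_i}g_i\le1/l$, and put $\bar g=\int g_id\mu_i$.

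By symmetry, $g_1$ and $g_i$ differ only in that one integration is against $\mu_i$ instead of $\mu_1$. Hence $\|g_1-g_i\|_\infty\le2(\Gamma/l)^{1/2}$, and
$$\|g_1-\bar g\|_{L^2(\mu_i)}\le3(\Gamma/l)^{1/2}.$$
By the first inequality in (7), the norms of $g_1-\bar g$ in $L^2(\mu_1)$ and $L^2(\mu_1')$ are at most $5(\Gamma/l)^{1/2}$. The second inequality in (7) concludes. ∎

Fix $\lambda<1$ such that $\kappa=\lambda(1+\alpha/4)>1$. Put $\gamma=\lambda\alpha/4\in(0,1/2)$. We consider functionals $\Phi(y)$ of the values of a path at the grid points $i/h\in(0,T]$, where $T$ is an integer. For a perturbation $\phi$, write
$$\Delta_\phi\Phi(y)=\Phi(y+\phi)-\Phi(y),\qquad e(\phi)=\Big(\frac1h\sum_i|\phi_{i/h}|^{\alpha/2}\Big)^\lambda .$$

**Definition.** The functional $\Phi$ is *tame* at $x$ with constant $\Gamma$ if
$$|\Phi(y)|\le\Gamma\omega,\qquad|\Delta_\phi\Phi(y)|\le\Gamma\omega\,e(\phi),\qquad|\Delta_\phi\Delta_{\phi'}\Phi(y)|\le\Gamma\omega\,e(\phi)e(\phi')$$
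for all $y$ and all $\phi,\phi'$ with disjoint supports on the grid. Here $\omega=(1+\|y-x\|_\infty+\|\phi\|_\infty+\|\phi'\|_\infty)^q$, with $q$ depending only on $\alpha$.

**Lemma 3.** *Let $x\in K/\delta$. Let $Z$ be either $D_0$, or a function of $(A_0,A_1)$ with $|Z|\le(1+|A_0-x|+|A_1-x|)^3$. Then $\Phi(y)=\mathbb E[Z\mid\text{path}=y]$ is tame at $x$ on $[0,k+1]$, with a constant $C$.*

*Proof.* Consider first a function of $(A_0,A_1)$ with $|Z|\le1$. Pass from $y$ to $y+\phi$ one grid point at a time. By (5), all laws involved are within squared distance $C\omega/h$ of each other. The $i$th step changes one law by at most $C\omega h^{-1/2}|\phi_{i/h}|^{\alpha/2}$ in Hellinger distance. By Lemma 2, that step changes $\Phi$ by at most $C\omega|\phi_{i/h}|^{\alpha/2}/h$.

A second difference telescopes into second differences at pairs of distinct grid points. Such a term vanishes unless both points are used by $A_0$ or $A_1$. In that case, place them in two disjoint groups of $h/2$ observations, each group belonging to a single local estimator. The statistic is symmetric within each group. Applying Lemma 2 to one group and then to the other gives the product of the two bounds. This proves tameness with $\lambda$ replaced by 1.

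For unbounded $Z$, let $\varepsilon^\lambda$ denote $e(\phi)$ or $e(\phi)e(\phi')$, as appropriate. Truncate $Z$ at the level $\varepsilon^{\lambda-1}$. The truncated part contributes at most $C\omega\varepsilon^\lambda$. The rest contributes at most $4\varepsilon^\lambda\max\mathbb E|Z|^{1/(1-\lambda)}$, where the maximum is over the paths in the difference. Lemma 1 bounds this by $C\omega\varepsilon^\lambda$.

Finally, $D_0$ depends on the path in $(0,1]$ through $A_0$, and on the path in $(1,k+1]$ explicitly. Split each perturbation accordingly. Perturbations in $(0,1]$ are covered above. By (3), a perturbation in $(1,k+1]$ changes $D_0$ by a function of $A_0$ bounded by $C\omega(1+|A_0-x|)e(\phi)$. The first part of the proof applies to this function and handles the mixed terms. Two disjoint perturbations in $(1,k+1]$ have zero second difference, because $D_0$ is additive there. ∎

### 7.3 Smoothness and freezing

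**Lemma 4.** *If $\Phi$ is tame at $x$ on $[0,T]$ with constant 1, then $v\mapsto\mathbb E_{x,v}\Phi$ and its first two derivatives are bounded on $V$ by a constant $C_T$.*

*Proof.* On the grid, the Lévy–Ciesielski expansion is a finite sum $B=\sum_\nu\xi_\nu\phi_\nu$, with $\xi_\nu$ IID $\mathcal N(0,v)$. There are $T$ functions carrying the unit increments, which we count as level 0. At each level $0\le l<\log_2h$ there are also $T2^l$ tents, of width $2^{-l}$ and height $2^{-l/2-1}$. At level $l$,
$$e(\xi_\nu\phi_\nu)\le C_T(1+|\xi_\nu|)2^{-l\kappa}.$$

Let $\mathsf H_i=\partial_v^i\varphi_v/\varphi_v$. These are polynomials with mean zero under $\varphi_v$. The first derivative is $\sum_\nu\mathbb E[\Phi\,\mathsf H_1(\xi_\nu)]$, and the second is
$$\sum_\nu\mathbb E[\Phi\,\mathsf H_2(\xi_\nu)]+\sum_{\nu\ne\nu'}\mathbb E[\Phi\,\mathsf H_1(\xi_\nu)\otimes\mathsf H_1(\xi_{\nu'})].$$
In each term we may subtract from $\Phi$ its value at $\xi_\nu=0$, and likewise for $\nu'$. The weight $\omega$ has bounded moments. We obtain three bounds:

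- a single term of level $l$ is $O(2^{-l\kappa})$;
- a pair of levels $l,l'$ with disjoint supports is $O(2^{-(l+l')\kappa})$;
- any other pair with $l\le l'$ is $O(2^{-l'\kappa})$.

A function of level $l'$ overlaps at most $l'+1+T$ functions of level at most $l'$. Since $\kappa>1$, all the sums are bounded. ∎

**Lemma 5.** *There are $\mathcal G_{t_j}$-measurable variables $\rho_j$, with $\|\rho_j\|_2\le C\delta$, such that the following hold.*

*(i) If $\Phi$ is tame at $x^j$ on $[0,k+1]$ with constant 1, then $|\mathbb E_j\Phi(x_{t_j+\cdot})-\mathbb E_{x^j,v^j}\Phi|\le\rho_j$.*

*(ii) For every bounded Borel $g$, $|\mathbb E_jg(x^{j+1})-\mathcal P_{v^j}g(x^j)|\le\|g\|_\infty\rho_j$.*

*Proof.* Take $j=0$, work conditionally on $\mathcal G_0$, and put $s=v_0$.

(i) For $t\in[i/h,(i+1)/h)$, keep the actual path at the grid points up to $i/h$. At later grid points $u$, use $z+B_{u-t}$, where $B$ is an independent Brownian motion with covariance $s$. Let $\Phi_t(z)$ be the resulting expectation of $\Phi$ over $B$.

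The process $\Phi_t(x_t)$ is continuous and runs from $\mathbb E_{x_0,s}\Phi$ to $\Phi(x)$. Between grid points, $\Phi_t$ solves the backward heat equation. By Itô's formula, $\Phi_t(x_t)$ has drift
$$\delta\langle b_t,\nabla\Phi_t\rangle+\tfrac12\langle v_t-s,\nabla^2\Phi_t\rangle.$$
Put $a_t=i+1-ht\in(0,1]$. We claim that
$$|\nabla\Phi_t(x_t)|+|\nabla^2\Phi_t(x_t)|\le C\Big(1+\sup_{u\le t}|x_u-x_0|\Big)^qa_t^{\gamma-1}.\tag{9}$$
Given (9), take expectations on each grid interval, stopping short of its right end and passing to the limit. By Cauchy–Schwarz, the error in (i) is at most
$$C\int_0^{k+1}a_t^{\gamma-1}\big(\delta+\mathbb E_0[|v_t-v_0|^2]^{1/2}\big)dt.$$
This has $L^2$ norm $O(\delta)$, because $\int_0^{k+1}a_t^{\gamma-1}dt=(k+1)/\gamma$.

To prove (9), set $u_{-1}=0$ and $u_l=(a_t+2^l-1)/h$ for $l\ge0$. Let $\chi_l$ be the piecewise linear function that equals 1 at $u_l$ and vanishes outside $(u_{l-1},u_{l+1})$. We use the indices $l$ up to the first with $u_l\ge k+1$. Then $\sum_l\chi_l=1$ at all future grid points. With $\zeta_l=s^{-1}\int\dot\chi_l\,dB$, the Cameron–Martin formula gives
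$$\nabla\Phi_t=\sum_l\mathbb E[\Phi\zeta_l],\qquad\nabla^2\Phi_t=\sum_{l,l'}\mathbb E\big[\Phi\,(\zeta_l\zeta_{l'}^T-\mathbb E\zeta_l\zeta_{l'}^T)\big].$$

Put $\ell_0=a_t/h$, and $\ell_l=2^l/h$ for $l\ge1$. Every $L^q$ norm of $\zeta_l$ is $O(\ell_l^{-1/2})$. Moreover, $\zeta_l$ is a function of the bridge of $B$ over $[u_{l-1},u_{l+1}]$. That bridge is independent of the path obtained by interpolating $B$ linearly over the interval. We may therefore subtract from $\Phi$ its value at the interpolated path.

For $l\ge1$ the bridge affects $O(2^l)$ grid points and has size $\ell_l^{1/2}$. For $l=0$ it affects one grid point, where it has size $\ell_0^{1/2}$. Hence every $L^q$ norm of $e(\text{bridge})$ is $O(e_l)$, where
$$e_0=h^{-\kappa}a_t^\gamma,\qquad e_l=\ell_l^\kappa\quad(l\ge1).$$
Up to the polynomial factor in (9), the terms of the gradient are $O(e_l\ell_l^{-1/2})$. The terms of the Hessian are:

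- $O(e_l/\ell_l)$ when $l'=l$;
- $O(e_{l+1}(\ell_l\ell_{l+1})^{-1/2})$ when $l'=l+1$, using the bridge over $[u_{l-1},u_{l+2}]$;
- $O(e_le_{l'}(\ell_l\ell_{l'})^{-1/2})$ when $|l-l'|\ge2$, using two independent bridges and the second difference.

As $\kappa>1$ and $\ell_l\le C$, the terms with $l,l'\ge1$ have a bounded sum. As $h^{1-\kappa}\le1$ and $\gamma<1/2$, the terms involving the index 0 sum to $O(a_t^{\gamma-1})$. This proves (9).

(ii) We iterate the one-step freezing of Fournier and Printems (2010). The claim is a total variation bound on a conditional law, so it suffices to treat continuous $g$ with $|g|\le1$. Let $u_l=k(1-2^{-l})$ and
$$M_l=(\varphi_{(k-u_l)v_{u_l}}*g)(x_{u_l}).$$
Then $M_0=\mathcal P_sg(x_0)$, and $M_l\to g(x_k)$ boundedly.

Define $M_{l+1}'$ like $M_{l+1}$, but with $v_{u_{l+1}}$ replaced by $v_{u_l}$ and $x_{u_{l+1}}$ replaced by
$$x'=x_{u_l}+v_{u_l}^{1/2}(W_{u_{l+1}}-W_{u_l}).$$
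We have $\mathbb E[M_{l+1}'\mid\mathcal G_{u_l}]=M_l$. The $L^1$ bounds on derivatives of Gaussian densities give
$$|M_{l+1}-M_{l+1}'|\le C\big(|v_{u_{l+1}}-v_{u_l}|+2^{l/2}|x_{u_{l+1}}-x'|\big).$$
The right side does not involve $g$. The square root is Lipschitz on $V$, so $\|x_{u_{l+1}}-x'\|_2\le C\delta2^{-l}$, and the right side has $L^2$ norm $O(\delta2^{-l/2})$. Add the sum of its $\mathcal G_0$-conditional expectations to $\rho_0$. ∎

### 7.4 Proof of Theorem 1 (Bias correction)

We first show that the correction is well defined.

**Lemma 6.** *There are $k$ and $L$ such that $\|\mathcal L_s\Pi\|\le1/2$ for all $s\in V$ and all large $n$.*

*Proof.* In this proof $C$ depends on neither $k$ nor $L$, and $C_k$ does not depend on $L$. We first show that, for $n\ge n_0(k)$, $x\in\mathcal X$ and $v\in V$,
$$|\mathbb E_{x,v}Q_0-v|+|\partial_v(\mathbb E_{x,v}Q_0-v)|\le Ck^{-1/2}.\tag{10}$$

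Let $\xi=B_k-B_1$. Let $\bar B$ be the Brownian motion on $[0,2]$ obtained from $B$ by deleting the increments over $(1,k]$. It is independent of $\xi$. With $\epsilon=(A_1-x-\xi)-(A_0-x)$,
$$kQ_0=\xi^{\otimes2}+\xi\epsilon^T+\epsilon\xi^T+\epsilon^{\otimes2}.$$

The proof of Lemma 3 uses only moments of the statistic and the oscillation of the path within each of the two unit intervals. Apply it for fixed $\xi$, using Lemma 1 for $A_1$ at the point of $K/\delta$ nearest to $x+\xi$. The conditional means of $\epsilon$ and $\epsilon^{\otimes2}$ are then tame functionals of $x+\bar B$ on $[0,2]$, with constant $C(1+\varrho_\xi)^q$, where $\varrho_\xi=\operatorname{dist}(x+\xi,K/\delta)$. By Lemma 4 with $T=2$,
$$k\,\mathbb E_{x,v}Q_0=(k-1)v+\int\varphi_{(k-1)v}(\xi)\,\Upsilon(\xi,v)\,d\xi,$$
$$|\Upsilon|+|\partial_v\Upsilon|\le C(1+|\xi|)(1+\varrho_\xi)^q.$$
Differentiating the Gaussian density in $v$ costs a factor $C(1+|\xi|^2/k)$. Since $x$ is at distance at least $c/\delta$ from the complement of $K/\delta$, the moments of $\varrho_\xi$ tend to zero for fixed $k$. The integral and its derivative are thus at most $C\sqrt k$, which proves (10).

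Now let $\|f\|\le1$ and $\beta=\Pi f$. Then $\|\beta\|\le3$ and $\|\nabla\beta\|\le C/L$. For $x\in\mathcal X$,
$$Y_{s,0}[\beta]=\beta^0(x)+\langle\beta^1(x),Q_0-s\rangle+Z,\qquad|Z|\le CL^{-1}|A_0-x|(1+|Q_0-s|).$$
By (10), the first two terms contribute $\beta(x)+O(k^{-1/2})$ to $J_sY_{s,0}[\beta](x)$. By Lemmas 3 and 4, $|J_sZ(x)|\le C_k/L$. Hence
$$\|\mathcal L_s\Pi\|\le Ck^{-1/2}+C_k/L.$$
Choose $k$ large, and then $L$ large. ∎

From now on $k$ and $L$ are fixed. The targets $1_{\mathcal X}J_sD_0$ are uniformly bounded, by Lemmas 3 and 4.

**Lemma 7.** *Let $\mathcal W$ be a window, and let $s\in V_n$ be measurable at its first time. Let $Z_j$ be one of*
$$D_j-Y^d_{s,j}\ \text{ with }d=1_{\mathcal X}J_sD_0,\qquad\langle\Sigma,v^j-s\rangle-Y^d_{s,j}\ \text{ with }d=(0,\Sigma).$$
*There are $\mathcal G_{t_{j+1}+1}$-measurable variables $\eta_j$, with $\mathbb E_j\eta_j=0$ and $\|\eta_j\|_2\le C$, such that*
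$$\Big|\sum_{j\in\mathcal W}(1_jZ_j-\eta_j)\Big|\le C+C\sum_{j\in\mathcal W}\big(\rho_j+|v^{j+1}-v^j|+1_j|v^j-s|^2\big).$$

*Proof.* Let $f$ be the solution associated with $d$, and put $f_j=f^0+\langle f^1,v^j-s\rangle$. On $\{1_j=1\}$, Lemmas 3 and 5(i) allow us to replace $\mathbb E_j$ by $\mathbb E_{x^j,v^j}$ with error $O(\rho_j)$. Expand in $v$ around $s$ using Lemma 4, and apply (4). This gives
$$\mathbb E_jZ_j=(I-\Pi)f_j(x^j)+O(\rho_j+|v^j-s|^2).\tag{11}$$

We have $I-\Pi=(I-G)^2$. Taylor's formula gives $\|(I-G)^2g\|_{L^1}\le C\|\nabla^4g\|_{L^1}$. For $l\ge1$, the kernel of $\mathcal P_v^l(I-\Pi)$ and its derivative in $v$ therefore have $L^1$ norms $O(l^{-2})$. Hence the operator
$$\mathcal U_v=\sum_{l\ge0}\mathcal P_v^l(I-\Pi)$$
is bounded for the supremum norm and Lipschitz in $v$. It satisfies $(I-\mathcal P_v)\mathcal U_v=I-\Pi$.

Put $\Xi_j=\mathcal U_{v^j}f_j$. Then $\|\Xi_j\|_\infty\le C$ and $\|\Xi_{j+1}-\Xi_j\|_\infty\le C|v^{j+1}-v^j|$. By Lemma 5(ii),
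$$\begin{aligned}(I-\Pi)f_j(x^j)={}&\big[\Xi_j(x^j)-\Xi_{j+1}(x^{j+1})\big]+\big[\Xi_j(x^{j+1})-\mathbb E_j\Xi_j(x^{j+1})\big]\\&+O(\rho_j+|v^{j+1}-v^j|).\end{aligned}$$
Multiply by $1_j$ and sum. Since $1_j$ is nonincreasing, the first bracket telescopes to a bounded quantity. Together with (11), this proves the lemma with
$$\eta_j=1_j\big(Z_j-\mathbb E_jZ_j+\Xi_j(x^{j+1})-\mathbb E_j\Xi_j(x^{j+1})\big).\qquad∎$$

The variables $\eta_j$ and $\eta_{j'}$ are orthogonal when $|j-j'|\ge2$, also across windows. A sum of $l$ of them therefore has $L^2$ norm $O(\sqrt l)$.

**We show that $\|1_j(\tilde s_w-v^j)\|_4\le C\delta^{1/4}$ for $j\in\mathcal W_{w+2}$.** The increments of $x$ over $m$ blocks have $L^q$ norms $O(\sqrt m)$. By Lemma 1, replacing each $A_{j'}$ by $x^{j'}$ in the definition of $\tilde s_w$, before rounding, costs $O(m^{-1/2})$ in $L^4$ on $\{1_j=1\}$.

By Itô's formula, the resulting statistic is the average of $v_t$ over the window, plus a martingale term and a drift term. Their $L^4$ norms are $O(m^{-1/2})$, by Burkholder's inequality, and $O(\delta\sqrt m)$ respectively. Since $v$ is bounded,
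$$\|v_t-v_u\|_4\le C(\delta^2M)^{1/4}\le C\delta^{1/4}\qquad\text{for }|t-u|\le CM.$$
Finally, $|[z]-v|\le2|z-v|+\delta$ for $v\in V$. As $m\asymp\delta^{-1/2}$, the claim follows.

**We show that $\|1_j(s_w-v^j)\|_2\le C\delta^{1/2}$ for $j\in\mathcal W_w$ and $w\ge4$.** Apply Lemma 7 to $\mathcal W_{w-2}$ with $s=\tilde s_{w-4}$ and the targets $(0,\Sigma)$. On $\{1_j=1\}$, the statistic defining $s_w$ equals the average of $v^{j'}$ over $\mathcal W_{w-2}$ plus an error. By the previous step, that error has $L^2$ norm at most
$$C(M^{-1/2}+M^{-1}+\delta+\delta^{1/2})\le C\delta^{1/2}.$$
The average differs from $v^j$ by $O(\delta\sqrt M)=O(\delta^{1/2})$ in $L^2$. Rounding preserves the bound.

**Conclusion.** Apply Lemma 7 to every window, with $s=s_w$ and $d=d_w$. The first four windows contribute $O(M)$. Since $N\asymp\delta^{-2}$ and $M\asymp\delta^{-1}$,
$$\mathbb E\Big|\sum_w\sum_{j\in\mathcal W_w}1_j\big(D_j-Y^{d_w}_{s_w,j}\big)\Big|\le C\Big(\sqrt N+\frac NM+N\delta+M\Big)\le\frac C\delta .$$
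On $\Omega_0$ all the $1_j$ equal one. Multiplying by $k\delta^3$ proves Theorem 1. ∎

### 7.5 Proof of Theorem 2 (Optimal rate)

(i) In the original time scale,
$$\frac1n\sum_i\theta^*_{i/n}-\Theta=\int_0^1\Big(t-\frac{\lfloor nt\rfloor}n\Big)d\theta_t^*,$$
which is $O(1/n)=o(\delta^2)$ in $L^2$. By (8), the indices outside the sets $\mathcal N_j$ contribute $O(\delta^3)$ in $L^1$ on $\Omega_0$. The rest of $\widehat\Theta_n^{(BC)}-\Theta$ is $\widehat R_n[r]-R_n[r]$, and Theorem 1 applies to each coordinate.

(ii) We use independent local perturbations, as in Korostelev and Tsybakov (1993) and Reiß and Selk (2017). Here the Brownian path itself supplies them.

Let $\xi_j$ be the coefficient of the level-0 tent on $[j,j+1]$ in the first coordinate of $x$, for $j<\lfloor\delta^{-2}\rfloor$. Put $\mathcal J=\{j:1\le|\xi_j|\le2\}$. With probability tending to one, $|\mathcal J|\ge c\delta^{-2}$. Let $\mathcal R$ be generated by the whole path except the signs of the $\xi_j$ with $j\in\mathcal J$. The first coordinate of $\Theta$ is an $\mathcal R$-measurable variable plus $\frac14\delta^3\sum_{j\in\mathcal J}\xi_j$.

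Given $\mathcal R$, the pairs formed by the $j$th sign and the observations in $(j,j+1]$ are independent. By (5), the two possible laws of those observations have Hellinger affinity at least $(1-C/h)^h\ge c$. Let $q_j$ be the posterior probability of a positive sign. Then $\mathbb E[\sqrt{q_j(1-q_j)}\mid\mathcal R]$ is half that affinity, so $\mathbb E[q_j(1-q_j)\mid\mathcal R]\ge c$. By Chebyshev's inequality,
$$\sum_{j\in\mathcal J}q_j(1-q_j)\ge c\delta^{-2}$$
with probability tending to one.

On this event, given $\mathcal R$ and the data, $\sum_{j\in\mathcal J}\xi_j$ is a sum of bounded independent variables with variance at least $c\delta^{-2}$. By the Berry–Esseen theorem, it lies in any given interval of length $8\varepsilon/\delta$ with probability at most $C(\varepsilon+\delta)$. Since $\delta_n\le\delta$, this proves (ii). ∎

### 7.6 Proof of Theorem 3 (Central limit theorem)

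We first show that
$$\sup_{a\in K}\|(\psi_a-\ell_a)S_a\|_{L^2(\mu)}\to0.\tag{12}$$
Since $\ell_a$ has mean zero under $P_a$, it suffices to treat the truncation. Take $a_n\to a$. Along a subsequence, $S_{a_n}\to S_a$ and $\dot S_{a_n}\to\dot S_a$, both in $L^2(\mu)$ and almost everywhere. Nonnegativity of $S$ implies $\dot S_a=0$ almost everywhere on $\{S_a=0\}$. Hence $|\dot S_{a_n}|^21\{|\ell_{a_n}|>\delta^{-1/2}\}$ tends to zero almost everywhere. It is uniformly integrable, so its integral tends to zero. Compactness of $K$ gives (12).

Next, the derivative of $\theta\mapsto\int\psi_adP_\theta$ is
$$2\int\psi_a(S_\theta-S_a)\dot S_\theta^Td\mu+2\int\psi_aS_a(\dot S_\theta-\dot S_a)^Td\mu+2\int\psi_aS_a\dot S_a^Td\mu .$$
Let $u=|\theta-a|/\delta$, and let $\varpi$ be the modulus of continuity of $\dot S$ on $K$. The first term is $O(\delta^{1/2}u)$, since $|\psi_a|\le2\delta^{-1/2}$. The second is $O(\varpi(\delta)(1+u))$, by convexity of $K$. The third is $I+o(1)$ uniformly, by (12).

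Also $r_n(a,a)=0$. There is thus a sequence $\varepsilon_n\to0$ such that each coordinate of $r_n/\varepsilon_n$ satisfies (3). By Theorem 1 and linearity,
$$\widehat R_n[r_n]-R_n[r_n]=O_p(\varepsilon_nn^{-1/2})\quad\text{on }\Omega_0.$$
Treating the Riemann sum and the boundary indices as in Section 7.5, we obtain on $\Omega_0$
$$n^{1/2}\big(\widehat\Theta_n^{(E)}-\Theta\big)=n^{-1/2}\sum_{j<N}\sum_{i\in\mathcal N_j}\Big(\psi_{\hat\theta_i}(X_i)-\int\psi_{\hat\theta_i}dP_{\theta^*_{i/n}}\Big)+o_p(1).$$

For $i\in\mathcal N_j$, the estimate $\hat\theta_i$ uses only earlier observations. The sum is therefore a martingale for the filtration $\mathcal F_1\vee\sigma(U_1,\dots,U_i)$. Its increments are bounded by $4(n\delta)^{-1/2}\to0$. By (12), with $z=\delta^{-1/2}|\theta-a|$,
$$\operatorname{Var}_{P_\theta}\psi_a=\mathcal I(a)^{-1}+o(1)+O(z+z^2)$$
uniformly on $K\times K$.

By (8) and the continuity of $\mathcal I$, both the predictable variance and $n^{-1}\sum_i\mathcal I(\hat\theta_i)^{-1}$ converge in probability on $\Omega_0$ to $\int_0^1\mathcal I(\theta_t^*)^{-1}dt$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1), applied conditionally on $\mathcal F_1$, gives the stable convergence. ∎

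### 7.7 Proof of Proposition 4 (Lipschitz paths)

Let $\vartheta(z)=z+\frac12|z|^{9/8}$ on $(-1,1)$. This is a $C^1$ diffeomorphism onto its image, with $7/16\le\vartheta'\le25/16$. The model $P_{\vartheta(z)}=\mathcal N(z,1)$ satisfies Condition (D), with $K=\vartheta([-\frac12,\frac12])$ and $K_0=\vartheta([-\frac14,\frac14])$.

We compare $\theta^*\equiv0$ with a mixture over random signs, as in Ingster and Suslina (2003). Let $J=\lceil n^{2/5}\rceil$. On the $j$th interval of length $1/J$, put
$$z_t=\tfrac12\epsilon_j\operatorname{dist}(t,\mathbb Z/J),$$
with independent uniform signs $\epsilon_j$. The paths $\theta_t^*=\vartheta(z_t)$ are 1-Lipschitz and lie in $K_0$. The chi-square divergence of the mixture from the null law satisfies
$$1+\chi^2=\prod_{j=1}^J\cosh\Big(\sum_{i/n\in\text{interval }j}z_{i/n}^2\Big)\le\exp(Cn^2J^{-5})\le C.$$

Under the null, $\Theta=0$. Under the mixture, $\Theta=c_1J^{-9/8}+O_p(J^{-3/2})$ for a constant $c_1>0$. It thus exceeds $2cn^{-9/20}$ with probability tending to one, if $c$ is small.

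Let $\varepsilon$ be the null probability of the event $\{|\widetilde\Theta_n|\ge cn^{-9/20}\}$. By Cauchy–Schwarz, its probability under the mixture is at most $(C\varepsilon)^{1/2}$. The error probability is therefore $\varepsilon$ under the null, and at least $1-(C\varepsilon)^{1/2}-o(1)$ under the mixture. The larger of the two is bounded away from zero. ∎
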